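# The Exact Approximation Ratio of Greedy Materialization for Variable Elimination

Claude

*Autonomous unpublished manuscript*

**Abstract.** Inference on a Bayesian network can be accelerated by materializing $k$ of the intermediate factors of variable elimination. Aslay, Ciaperoni, Gionis and Mathioudakis showed that choosing these factors greedily gives at least $1-1/e\approx0.632$ of the optimal benefit. In this paper, we determine the exact ratio of their algorithm. On general elimination trees it is a constant $\rho=0.7308\ldots$, given by an explicit extremal formula over integer sequences. On linear elimination trees it is $(2+\sqrt2)/4=0.8535\ldots$. Both ratios are tight for actual Bayesian networks with join-size costs, however ties are broken. The second is also the exact ratio of greedy hypervolume subset selection for two objectives.

## I. Introduction

A probabilistic model is usually built once and queried many times, so it pays to store results that many queries share. Aslay et al. [1] developed this idea for variable elimination on Bayesian networks. The intermediate factors form an *elimination tree*, and the task is to store the $k$ factors that save the most work on a given query workload. They give an exact dynamic program and a greedy algorithm with guarantee $1-1/e$. The greedy solutions have the advantage of being nested: when the budget grows, nothing already stored has to be replaced.

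How much does the greedy algorithm really lose? The bound $1-1/e$ holds for every monotone submodular function and makes no further use of the tree.

The following example shows that the loss can exceed one quarter. A variable $\omega$ has one child $X$, which has four children $X_1,\dots,X_4$. Each $X_i$ has two children that cost $7$ units each to eliminate, and all other costs are negligible. There are seven equally likely queries, namely $\Pr(\omega)$ and the six pairs $\Pr(X_i,X_j)$. With $k=8$, storing the eight bottom factors saves $56$ units. The greedy algorithm may instead store the factor of $X$ (gain $8$), then those of the $X_i$ (gain $6$ each), and then three bottom factors (gain $3$ each). Its ratio is $41/56\approx0.7321$. We prove that no instance is worse than this one by more than $0.0014$.

Our analysis rests on two observations. First, a greedy choice splits the instance into two independent instances of the same kind. Second, the savings of a node form a product set, so an optimal solution can overlap them only in a restricted way. These facts reduce the analysis to inequalities for a convex function of one variable.

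We obtain the following results.

- On general elimination trees, the greedy ratio is exactly
$$
\rho=1-\sup_{\ell\ge1,\;d_1,\dots,d_\ell\in\{2,3,\dots\}}
\frac{\frac1{d_1}+\frac1{d_1d_2}+\dots+\frac1{d_1\cdots d_\ell}}
{1+\frac1{d_1-1}+\dots+\frac1{(d_1-1)\cdots(d_\ell-1)}},
$$
and $0.7308\le\rho<0.73085$. (Section IV-B)
- On linear elimination trees, it is exactly $(2+\sqrt2)/4$. (Section IV-C)
- For uniform workloads with a large fixed query size, it lies between $\rho$ and $11/15$. (Section V-A)
- The two constants are also the exact greedy ratios for cache placement on trees and for planar hypervolume subset selection, respectively. (Section V-C)

## II. Related work

The problem and the algorithm are due to Aslay et al. [1], who obtain their guarantee from the theorem of Nemhauser, Wolsey and Fisher [2]. Harinarayan, Rajaraman and Ullman [3] proved the same bound for greedy view selection in data cubes. Ciaperoni et al. [4] extend workload-aware materialization to junction trees, without sharpening the analysis in [1]. The curvature bound of Conforti and Cornuéjols [5] gives no improvement either, since the example above has curvature $1$.

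The closest result in spirit is that of Har-Peled and Cheng [6]: greedy coverage of points by intervals has ratio exactly $3/4$. As in their proof, we remove the first greedy choice and apply induction. Their argument relies on a greedy interval meeting at most two optimal ones, whereas a greedy node can overlap any number of optimal nodes. Our set systems are not interval systems, even for linear trees.

Two special cases have their own literature. On a path, the problem is to choose $k$ rectangles anchored at the origin whose union has maximum area. This is hypervolume subset selection in the plane. It has fast exact algorithms [7], but the best guarantee we know of for the standard greedy algorithm is $1-1/e$ [8], [9]. On a tree, the objective is the traffic saved by $k$ caches on the way to a single server. Exact algorithms for this problem appear in [10], [11]. To our knowledge, the exact greedy ratio was not known in any of these settings.

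## III. Setting and problem statement

**Elimination tree.** We use the model of [1]. Variables are processed in a fixed order. Each step joins the tables that contain the current variable and sums the variable out, unless it appears in the query. The elimination tree has one node per variable, and the children of a node are the steps whose outputs it consumes. In [1] the input tables are additional leaves. We delete them and add any cost they carry to their parents.

Let $V$ be the node set and $T_u$ the set of nodes in the subtree of $u$. Every node counts as its own ancestor. The tree is *linear* if no node has two children.

Node $u$ has a *partial cost* $c(u)\ge0$ and a *total cost* $b(u)=\sum_{x\in T_u}c(x)$. In the experiments of [1], $c(u)$ is proportional to the size of the join at $u$. Our guarantees allow arbitrary costs, and our tight examples use these *join-size costs*.

**Benefit.** A *workload* is a probability distribution over queries. A node $u$ is *clean* for a query if no variable of $T_u$ appears in it. Let $p(u)$ be the probability that $u$ is clean.

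**Definition 1** (Benefit [1]). Given $R\subseteq V$, a node $u\in R$ is *useful* for a query if it is clean and has no clean proper ancestor in $R$. The *benefit* $B(R)$ is the expected sum of $b(u)$ over the useful nodes.

**Lemma 1.** *With $\max\emptyset=0$,*
$$B(R)=\sum_{x\in V}c(x)\max\{p(u):u\in R,\ x\in T_u\}.\tag{1}$$

*Proof.* Fix a query. The subtrees of the useful nodes are disjoint, and $x$ lies in one of them exactly when $x$ has a clean ancestor in $R$. Descendants of clean nodes are clean, so this happens exactly when the lowest ancestor of $x$ in $R$ is clean. That ancestor attains the maximum in (1). Taking expectations completes the proof. ∎

**Definition 2** (Instance). An *instance* is a finite rooted forest with functions $c,p:V\to\mathbb R_{\ge0}$ such that $p(v)\le p(u)$ whenever $v$ is an ancestor of $u$. Its benefit function is (1).

Let $\mu$ be the product of the weights $c$ on $V$ with Lebesgue measure on $\mathbb R_{\ge0}$, and put
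$$S_u=T_u\times[0,p(u)),\qquad S_R=\bigcup_{u\in R}S_u .$$
Then $B(R)=\mu(S_R)$. We write $B(u)=b(u)p(u)$ for the benefit of a single node.

**Problem definition.** Given a budget $1\le k\le|V|$, the *greedy algorithm* starts from $R=\emptyset$. It then adds, $k$ times, a new node $u$ with the largest *marginal benefit* $B(R\cup\{u\})-B(R)$, breaking ties arbitrarily. This value is the *gain* of the step. Let $G$ be the output.

**Problem 1.** Find the largest $\alpha$ such that $B(G)\ge\alpha\max_{|O|\le k}B(O)$ for every Bayesian network, elimination order, workload and budget. Do the same for linear elimination trees.

## IV. Analysis of the greedy algorithm

Section IV-A defines a slack and bounds its change in one greedy step. Sections IV-B and IV-C apply this bound to general and linear trees, and give matching examples.

### A. One greedy step

**Slack.** We scale costs so that the last gain is $1$, which leads to the following notion. A *run* is a possibly empty sequence of greedy choices in which every gain is at least $1$, and after which every marginal benefit is at most $1$. If the gains are $g_1,\dots,g_m$, the *excess* of the run is $E=\sum_i(g_i-1)$. For each node, let
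$$h(u)=\max\{1,B(u)\},\qquad \tau(u)=h(u)-B(u)=\max\{0,1-B(u)\}.$$

**Definition 3** (Slack). Fix $\alpha\in(0,1)$. The *slack* of an instance $I$, with respect to a run and a set $O\subseteq V$, is
$$\Phi(I)=|O|+E-\alpha\Big(B(O)+\sum_{o\in O}\tau(o)\Big).$$

The size of $O$ need not equal the length of the run.

**Lemma 2.** *(i) If the run is empty, then $h\equiv1$ and $\Phi(I)\ge(1-\alpha)|O|$.*

*(ii) Suppose that $\Phi\ge0$ for all instances on a given forest, all runs and all sets $O$. Then the greedy algorithm has ratio at least $\alpha$ on that forest.*

*Proof.* (i) Every node has $B(u)\le1$. Hence $B(O)+\sum_O\tau(o)\le\sum_O(B(o)+\tau(o))=|O|$.

(ii) If the $k$-th gain is zero, then $B(G)=B(V)$ and $G$ is optimal. Otherwise, scale the costs so that this gain is $1$. Marginal benefits never increase, so the $k$ choices form a run. For $|O|\le k$ we get $B(G)=k+E\ge|O|+E\ge\alpha B(O)$. ∎

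**Splitting.** Consider a nonempty run with first node $v$ and first gain $g=B(v)\ge1$. Form an instance $I'$ on the same nodes as follows. Cut the edges between $v$ and its children, set $c(v)=0$, and subtract $p(v)$ from $p(u)$ for every proper descendant $u$ of $v$. Then $I'$ is the disjoint union of a *lower* instance $L$, on the proper descendants of $v$, and an *upper* instance $U$, on all other nodes. In particular, $v\in U$. Primes denote quantities in $I'$.

**Lemma 3** (Splitting). *For every $R$, we have $B'(R)=B(R\cup\{v\})-B(v)=\mu(S_R\setminus S_v)$. The choices after the first that lie in $U$ form a run of $U$, and those that lie in $L$ form a run of $L$.*

*Proof.* We compute the contribution of each node $x$ to $B(R\cup\{v\})-B(v)$ using (1). If $x\notin T_v$, it is the contribution of $x$ to $B(R)$. If $x\in T_v$, the ancestors of $v$ add nothing beyond $p(v)$, so the contribution is
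$$c(x)\max\{p(u)-p(v):u\in R\cap L,\ x\in T_u\},$$
which is zero for $x=v$. In each case this is the contribution of $x$ to $B'(R)$.

The remaining choices therefore form a run of $I'$. Choices in $U$ do not affect marginal benefits in $L$, and conversely. This gives the second claim. ∎

We write $\Phi(U)$ and $\Phi(L)$ for the slacks with respect to these runs and the sets $O\cap U$ and $O\cap L$. Since $v$ maximizes $B(u)$, every node satisfies
$$1\le h'(u)\le h(u)\le g.\tag{2}$$

**Definition 4** (Cover). A set $A$ of nodes is a *cover* of $O$ if every node of $O$ has an ancestor in $A$, and every $u\in A\setminus O$ has $B(u)\ge1$.

**Lemma 4** (One step). *Let $A_L$ be a cover of $O\cap L$ in the instance $L$, and put*
$$z=\min\Big\{g,\sum_{u\in A_L}\big(h(u)-h'(u)\big)\Big\}.$$
*If $v$ has an ancestor in $O$, let $o$ be the lowest one and put $y=h(o)-h'(o)$. Otherwise put $y=0$. Then*
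$$\Phi(I)\ge\Phi(U)+\Phi(L)+g-1-\alpha\,\psi(y,z),\qquad\text{where }\ \psi(y,z)=y+z-\frac{yz}{g}.$$

*Proof.* Let $\Delta(u)=\tau'(u)-\tau(u)\ge0$. Lemma 3 gives
$$\Phi(I)=\Phi(U)+\Phi(L)+g-1-\alpha\Big(\mu(S_v\cap S_O)-\sum_{u\in O}\Delta(u)\Big)\tag{3}$$
and, for every node $u$,
$$\mu(S_v\cap S_u)=B(u)-B'(u)=h(u)-h'(u)+\Delta(u).\tag{4}$$

We now compute $\mu(S_v\cap S_O)$. Nodes incomparable with $v$ contribute nothing. The ancestors of $v$ in $O$ cover the part $T_v\times[0,p(o))$ of $S_v$; call its measure $Y$. If there are none, put $Y=0$ and omit $\Delta(o)$ below. The nodes of $O\cap L$ cover a part $K\times[0,p(v))$, where $K$ is the union of their subtrees; call its measure $Z$. The two parts intersect in a set of measure $YZ/g$. Hence $\mu(S_v\cap S_O)=\psi(Y,Z)$.

By (4), $Y=y+\Delta(o)$. Since $K\subseteq\bigcup_{u\in A_L}T_u$ and $Z\le g$, equation (4) also gives $Z\le z+\sum_{u\in A_L}\Delta(u)$. On $[0,g]^2$ both partial derivatives of $\psi$ lie in $[0,1]$. Therefore
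$$\psi(Y,Z)\le\psi(y,z)+\Delta(o)+\sum_{u\in A_L}\Delta(u)\le\psi(y,z)+\sum_{u\in O}\Delta(u).$$
The last step uses $o\notin L$, and that $\Delta(u)=0$ for $u\in A_L\setminus O$ because $B'(u)\ge1$. Substituting into (3) proves the lemma. ∎

### B. General elimination trees

We first define the constant, then derive a potential function from it, and finally prove matching bounds.

**Definition 5** (Profile). A *profile* is a sequence $\mathbf d=(d_1,\dots,d_\ell)$ of integers $d_i\ge2$, with $\ell\ge0$. Put $N_i=\prod_{j\le i}d_j$ and $M_i=\prod_{j\le i}(d_j-1)$, so that $N_0=M_0=1$. The *loss* of the profile is
$$\lambda(\mathbf d)=\frac{\sum_{i=1}^{\ell}1/N_i}{\sum_{i=0}^{\ell}1/M_i}.$$
We set $\gamma=\sup_{\mathbf d}\lambda(\mathbf d)$ and $\rho=1-\gamma$.

A profile will describe the branching of a bad instance, from the bottom up. The example in the introduction has profile $(2,4)$.

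| Profile | Budget $N_\ell$ | $1-\lambda$ |
|---|---|---|
| $(2)$ | 2 | $3/4$ |
| $(2,3)$ | 6 | $11/15\approx0.73333$ |
| $(2,4)$ | 8 | $41/56\approx0.73214$ |
| $(2,4,7)$ | 56 | $220/301\approx0.73090$ |
| $(2,4,7,12)$ | 672 | $12933/17696\approx0.73084$ |

**Lemma 5.** $0.7308\le\rho\le12933/17696<0.73085$.

The proof is in the Appendix. In this section we use only its consequence $1/4\le\gamma\le1/3$.

**The potential.** Associate with each profile the two numbers
$$g(\mathbf d)=\frac{N_\ell}{M_\ell},\qquad f(\mathbf d)=N_\ell\Big(\gamma\sum_{i=0}^{\ell}\frac1{M_i}-\sum_{i=1}^{\ell}\frac1{N_i}\Big).$$
Informally, they are the first gain and the slack of the corresponding bad instance. For $h\ge1$, define
$$F(h)=\inf\{\mathbb E f(\mathbf d):\ \mathbb E g(\mathbf d)\le h\},$$
where the infimum is over finitely supported distributions on profiles.

**Lemma 6.** *The function $F$ is convex and non-increasing, and $0\le F\le\gamma$. For every integer $d\ge2$ and every $h\ge1$,*
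$$dF(h)+\gamma\frac{dh}{d-1}-1\ \ge\ F\Big(\frac{dh}{d-1}\Big)\ \ge\ 0.\tag{5}$$

*Proof.* We have $f\ge0$ by the definition of $\gamma$, and the empty profile has $g=1$ and $f=\gamma$. Monotonicity is immediate, and convexity follows by mixing distributions. Appending $d$ to a profile changes $(g,f)$ by the affine map
$$(g,f)\mapsto\Big(\frac{dg}{d-1},\ df+\gamma\frac{dg}{d-1}-1\Big).$$
Applying this map to a distribution with $\mathbb Eg\le h$ and taking the infimum gives (5). ∎

The next lemma pays for one greedy step. Part (a) is for a greedy node with no optimal node above it. Part (b) shows that an optimal node above it cannot make matters worse.

**Lemma 7.** *Let $g\ge1$, let $d\ge0$ be an integer, let $h_1,\dots,h_d\in[1,g]$, and let $z\le\min\{g,\sum_j(g-h_j)\}$. Then:*

*(a) if $d\ge1$, then $\sum_jF(h_j)+g-1-\rho z\ge F(g)$;*

*(b) $\sum_jF(h_j)+\gamma(g-1)-\rho z/g\ge0$.*

*Proof.* Part (b) is clear for $d=0$, so let $d\ge1$. By convexity we may replace each $h_j$ by their mean $h$. We may also take $z=\min\{g,d(g-h)\}$.

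(a) For $d=1$, use $z\le g-1$ and $F(h)\ge F(g)$.

For $d\ge2$, fix $h$ and let $g_0=dh/(d-1)$. If $g\ge g_0$, then $z=g$, and (5) shows that the left side is
$$dF(h)+\gamma g-1\ge F(g_0)\ge F(g).$$
For $g\in[h,g_0]$ we have $z=d(g-h)$, so the left side is affine in $g$, while the right side is convex. The inequality holds at $g=g_0$. It also holds at $g=h$, where it reads $dF(h)+h-1\ge F(h)$. Hence it holds on the whole interval.

(b) If $z=g$, the left side equals that of (a), and we are done. Otherwise, let $t=z/g=d(1-h/g)\in[0,1)$. The left side is
$$Q=dF(h)+\gamma g-1+\rho(1-t).$$
Inequality (5), with $d+1$ in place of $d$, gives $dF(h)\ge\frac d{d+1}-\gamma h$. Hence
$$Q\ge\gamma(g-h)+\rho(1-t)-\frac1{d+1}.\tag{6}$$

*Case $d=1$.* Here $1-t=h/g$ and $g-h\ge g/h-1$. By (6) and the AM–GM inequality,
$$Q\ge\gamma\frac gh+\rho\frac hg-\gamma-\frac12\ge2\sqrt{\gamma\rho}-\gamma-\frac12\ge\frac{\sqrt3}2-\frac56>0.$$

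*Case $d\ge2$ and $\gamma g\ge\frac d{d+1}$.* Here $\gamma(g-h)=\gamma gt/d\ge\frac t{d+1}$. Since $\rho\ge\frac1{d+1}$, inequality (6) gives $Q\ge0$.

*Case $d\ge2$ and $\gamma g<\frac d{d+1}$.* Here $\gamma g<\frac23(d-1)\le\rho(d-1)$. By (5), $dF(h)\ge1-\gamma\frac{dh}{d-1}$. Using $dh=g(d-t)$, we obtain
$$Q\ge(1-t)\Big(\rho-\frac{\gamma g}{d-1}\Big)\ge0.\qquad∎$$

**Theorem 1.** *On every instance and for every budget, the greedy algorithm achieves at least $\rho$ times the optimal benefit.*

*Proof.* Take $\alpha=\rho$. We show by induction on the length of the run that every set $O$ has a cover $A$ with
$$\Phi(I)\ge\sum_{u\in A}F(h(u)).\tag{7}$$
Since $F\ge0$, the theorem then follows from Lemma 2(ii).

For an empty run, take $A=O$ and use Lemma 2(i) together with $F\le\gamma$.

For a nonempty run, let $A_U$ and $A_L$ be the covers given by induction in $U$ and $L$. Let $h_1,\dots,h_d$ be the values of $h'$ on $A_L$. Lemma 4, inequality (2) and the monotonicity of $F$ give
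$$\Phi(I)\ge\sum_{u\in A_U}F(h(u))+\Big[\sum_{j}F(h_j)+g-1-\rho\,\psi(y,z)\Big].$$
By (2), the numbers $h_j$ and $z$ satisfy the hypotheses of Lemma 7.

Suppose that $d\ge1$ and that $v$ has no ancestor in $O$. Then $\psi(y,z)=z$, and the bracket is at least $F(g)=F(h(v))$ by Lemma 7(a). The set $A=A_U\cup\{v\}$ is a cover of $O$, since $B\ge B'$ and $B(v)\ge1$. It satisfies (7).

In the remaining cases, either $O\cap L$ is empty, or all its nodes lie below the node $o\in O\cap U$. Thus $A=A_U$ is a cover of $O$. By (2) we have $y\le g-1$, so $\psi(y,z)\le\psi(g-1,z)=g-1+z/g$. The bracket is then nonnegative by Lemma 7(b), and (7) holds. ∎

**Tightness.** We now turn each profile into a Bayesian network.

**Theorem 2.** *For every profile $\mathbf d$ and every $\varepsilon>0$, there are a tree-shaped Bayesian network with join-size costs, an elimination order and a workload with the following property. For $k=N_\ell$, every execution of the greedy algorithm has ratio at most $1-\lambda(\mathbf d)+\varepsilon$. Consequently, the constant $\rho$ in Theorem 1 is best possible.*

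*Proof.* We first construct an instance. Take a tree with levels $0,\dots,\ell$ and root on level $\ell$, in which every node on level $i\ge1$ has $d_i$ children. Nodes on level $0$ have cost $1$, and all others have cost $0$. Thus $b=N_i$ on level $i$. For a small $\eta>0$, let
$$g_i=(1+\eta)^i\frac{N_i}{M_i},\qquad P_i=\sum_{j=i}^{\ell}\frac{g_j}{N_j},\qquad P_{\ell+1}=0,$$
and set $p=P_i$ on level $i$.

We claim that the greedy algorithm proceeds level by level from the root. Suppose it has chosen all nodes above level $i$, not all nodes on level $i$, and none below. An unchosen node on level $i$ has marginal benefit $N_i(P_i-P_{i+1})=g_i$. A node on level $j<i$ has marginal benefit at most
$$N_j(P_j-P_{i+1})\le g_j+\sum_{t=j+1}^{i}\frac{g_t}{d_t}<g_i,$$
because $g_t/d_t<g_t-g_{t-1}$. This proves the claim.

There are $m=N_\ell\sum_{i=1}^\ell1/N_i<k$ nodes above level $0$. The algorithm therefore misses exactly $m$ nodes of level $0$, and each of them accounts for uncovered measure $P_0-P_1=1$. On the other hand, the $k$ nodes of level $0$ have benefit $B(V)=N_\ell P_0$. The ratio is $1-m/(N_\ell P_0)$, which tends to $1-\lambda(\mathbf d)$ as $\eta\to0$.

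We realize the tree as in the appendix of [1]. Create a variable for each node, direct the edges away from the root, and add a parent $\omega$ of the root on level $\ell+1$. Eliminate the variables by increasing level. The step for $u$ joins the conditional table of $u$ with one table over $u$ from each child. Hence the elimination tree is the given tree with $\omega$ on top.

Let the variables on level $0$ take $D$ values, and let all others be binary. The join sizes are then $2D$ on level $0$ and at most $4$ elsewhere. For $i=1,\dots,\ell+1$, the workload asks for the joint distribution of level $i$ with probability $(P_{i-1}-P_i)/P_0$. A node on level $j$ is clean with probability $P_j/P_0$.

As $D\to\infty$, this instance converges, after rescaling, to the one above with an extra node $\omega$ of benefit zero. The finitely many comparisons that force the level-by-level order are strict, so they persist for large $D$. The ratio therefore converges as well. ∎

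### C. Linear elimination trees

On a path, the overlap of a greedy node with $O$ is determined by its two nearest neighbors in $O$. This allows a potential in closed form. Let
$$s=\sqrt2-1,\qquad\rho_{\rm lin}=\frac1{1+s^2}=\frac{2+\sqrt2}{4},$$
and note that $s^2+2s=1$. Define
$$\varphi(h)=\begin{cases}\frac12\big(\frac1h+s^2h\big)-s,&1\le h\le1/s,\\[2pt]0,&h\ge1/s.\end{cases}$$
The first expression decreases to its minimum value $0$ at $h=1/s$. Hence $\varphi$ is nonnegative and non-increasing, and it is convex both in $h$ and in $\log h$. Also, $\varphi(1)=s^2$.

**Lemma 8.** *Let $h_1,h_2\in[1,g]$, $y\in[0,g-h_1]$ and $z\in[0,g-h_2]$. Then*
$$\varphi(h_1)+\varphi(h_2)+(1+s^2)(g-1)-\psi(y,z)\ \ge\ \varphi(h_1+y)+\varphi(h_2+z).$$

*Proof.* The left side minus the right side is concave in $y$ for fixed $z$, and concave in $z$ for fixed $y$. It thus suffices to check the four corners. If $y=0$ or $z=0$, then $\psi(y,z)\le g-1$, and the claim follows since $\varphi$ is non-increasing.

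At the remaining corner, $\psi(y,z)=g-t^2/g$, where $t=\sqrt{h_1h_2}$. Convexity in $\log h$ gives $\varphi(h_1)+\varphi(h_2)\ge2\varphi(t)$. So it suffices to prove
$$2\varphi(t)+\Big[s^2g+\frac{t^2}g-2\varphi(g)\Big]\ge1+s^2 .$$

The bracket is at least $2st$. For $g\ge1/s$ this is the AM–GM inequality. For $g\le1/s$ the bracket equals $(t^2-1)/g+2s\ge s(t^2+1)\ge2st$.

It remains to show that $2\varphi(t)+2st\ge1+s^2$. For $t\ge1/s$ the left side is at least $2$. For $t\le1/s$ it equals $1/t+t-2s\ge2-2s=1+s^2$. ∎

**Theorem 3.** *On linear elimination trees, the greedy algorithm achieves at least $\rho_{\rm lin}$ times the optimal benefit, for every budget. The constant is best possible, even for Markov chains with join-size costs, single-variable queries and $k=2$.*

*Proof.* Take $\alpha=\rho_{\rm lin}$. We show by induction on the length of the run that
$$(1+s^2)\,\Phi(I)\ge\sum_{u\in O}\varphi(h(u)).\tag{8}$$
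For an empty run this is Lemma 2(i), since $(1+s^2)(1-\alpha)=s^2=\varphi(1)$.

For a nonempty run, both $U$ and $L$ are paths, possibly with $L$ empty. Let $A_L$ consist of the highest node $\bar o$ of $O\cap L$, or be empty if there is none. Lemma 4 and the induction hypothesis give
$$(1+s^2)\,\Phi(I)\ge\sum_{u\in O}\varphi(h'(u))+(1+s^2)(g-1)-\psi(y,z).$$
Here $y=h(o)-h'(o)$ and $z=h(\bar o)-h'(\bar o)$. Apply Lemma 8 with $h_1=h'(o)$ and $h_2=h'(\bar o)$, as (2) permits. If either node is missing, its increment is $0$ and we use the value $1$ in its place; the two resulting terms $\varphi(1)$ cancel. Every other $u\in O$ has $\varphi(h'(u))\ge\varphi(h(u))$. This proves (8), and Lemma 2(ii) gives the guarantee.

For tightness, take a rational $a\in(0,1)$ and a small $\eta>0$. Consider the path $u_1,u_2,u_3$, listed from the bottom, with
$$b=(a^2,\ a,\ 1),\qquad p=(1,\ a+\eta,\ a^2).$$
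The greedy algorithm must choose $u_2$ first, and its second gain is $a^2(1-a)$. It obtains $a^2(2-a)+a\eta$, whereas $B(\{u_1,u_3\})=a^2(2-a^2)$. As $\eta\to0$ and $a\to2-\sqrt2$, the quotient tends to $\rho_{\rm lin}$.

This instance arises from the chain $\omega\to u_3\to u_2\to u_1$, eliminated starting from $u_1$. If $u_1,u_2,u_3,\omega$ have domain sizes $D_1,\dots,D_4$, the first three join sizes are $D_1D_2$, $D_2D_3$ and $D_3D_4$. They are proportional to the required partial costs when $D_1/D_3=a/(1-a)$ and $D_4/D_2=1/a$. The queries are $\Pr(u_2)$, $\Pr(u_3)$ and $\Pr(\omega)$, with probabilities $1-a-\eta$, $a+\eta-a^2$ and $a^2$. The node $\omega$ is never clean. ∎

## V. Extensions

### A. Uniform workloads

The workload in Theorem 2 is tailored to the tree. The experiments in [1] include uniform workloads, in which a query of size $r$ consists of $r$ uniformly chosen variables. For large $r$, this restriction changes the worst case by less than $0.003$.

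**Theorem 4.** *For every sufficiently large fixed $r$, the worst-case greedy ratio under the uniform workload of size $r$ lies in $[\rho,\,11/15]$.*

*Proof.* The lower bound is Theorem 1. For the upper bound, take the network of Theorem 2 with profile $(2,3)$. The required probabilities $\pi_i=P_i/P_0$ satisfy $\pi_1\to3/5$ and $\pi_2\to1/5$ as $\eta\to0$. We have $r(1-x^{1/r})\to\ln(1/x)$ as $r\to\infty$, and $(3/5)^3>1/5$. Hence, for every large $r$ and all small $\eta$,
$$3\big(1-\pi_1^{1/r}\big)<1-\pi_2^{1/r}.$$

Attach childless binary variables to the nodes on levels $1$ and $2$ and to $\omega$, and eliminate them first. By the last inequality, we can do this so that, as the total number of variables grows, each subtree on level $i\in\{1,2\}$ contains a fraction of them tending to $1-\pi_i^{1/r}$. Under the uniform workload, the probabilities of being clean on levels $0,1,2$ then tend to $1,\pi_1,\pi_2$.

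Fix a large number of variables and let $D\to\infty$, which makes the costs of the added variables negligible. The strict comparisons in the proof of Theorem 2 persist. The ratio thus comes arbitrarily close to $11/15$. ∎

### B. Space budgets

For a budget on total table size, [1] selects nodes by marginal benefit per unit of size. With arbitrary sizes, no guarantee above $1-1/e$ is possible for this rule.

To see this, take a star with $p\equiv1$ and budget $n$. For $i=1,\dots,n$, leaf $i$ has size $1$ and cost $\frac1n(1-\frac1n)^{i-1}$. The root has size $n$ and cost $(1-\frac1n)^n$, so its benefit is $1$. At step $i$, leaf $i$ ties with the root. The rule may therefore choose all the leaves, for a benefit of $1-(1-\frac1n)^n$.

### C. Hypervolume and cache placement

**Corollary 1.** *Given mutually non-dominated points $(x_i,y_i)\in\mathbb R_{>0}^2$, consider choosing $k$ of the rectangles $[0,x_i]\times[0,y_i]$ so as to maximize the area of their union. The worst-case ratio of the greedy algorithm is exactly $(2+\sqrt2)/4$.*

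*Proof.* Sort the points so that $x_i$ increases and $y_i$ decreases, and set $x_0=0$. The area is the benefit (1) on the path $u_1,u_2,\dots$, listed from the bottom, with $c(u_i)=x_i-x_{i-1}$ and $p(u_i)=y_i$. Theorem 3 gives the guarantee. The three points $(b(u_i),p(u_i))$ in its proof give tightness. ∎

**Corollary 2.** *Consider a tree network with a server at the root, in which each request is served by the first cache on its way to the root. For the distance-weighted traffic saved by $k$ caches, the worst-case ratio of greedy placement is exactly $\rho$.*

*Proof.* The saving is (1), where $c$ is the request rate and $p$ is the distance to the server. Theorem 1 gives the guarantee. For tightness, take the instance in the proof of Theorem 2, place the server at $\omega$, and give length $P_i-P_{i+1}$ to each edge above level $i$. ∎

## VI. Conclusions

We determined the worst-case ratio of greedy materialization on general and on linear elimination trees. Since greedy solutions are nested, every instance has a single ordering of its factors in which each prefix achieves more than $73\%$ of the optimal benefit for its size. On linear trees, each prefix achieves more than $85\%$.

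We do not know whether the supremum that defines $\rho$ has a simpler closed form. It also remains open whether a non-greedy ordering has a better guarantee for all budgets at once, and what the greedy ratio is on general trees when every query has a single variable.

## Appendix

**The value of the constant.**

*Proof of Lemma 5.* The profile $(2,4,7,12)$ has loss $\frac{433/672}{79/33}=\frac{4763}{17696}$. This gives the upper bound on $\rho$.

For the lower bound, let $t=0.2692$ and fix a profile. Put $w_i=tN_i/M_i$. This sequence increases from $w_0=t$, and $1/d_i=1-w_{i-1}/w_i$. The inequality $\lambda(\mathbf d)\le t$ is equivalent to
$$\sum_{i=1}^{\ell}\frac{1-w_i}{N_i}\le t .$$
The terms with $w_i\ge1$ form a suffix and are nonpositive. By truncating the profile, we may assume that all $w_i<1$.

Define $W_\ell=0$ and $W_{i-1}=(1-w_i+W_i)/d_i$. We must show that $W_0\le t$. Let
$$\kappa(w)=\frac{1+\sqrt w}{2\sqrt w},\qquad H(w)=(1-w)\kappa(w)=1-w+\kappa(w)(1-\sqrt w)^2 .$$
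Both functions decrease on $(0,1]$.

We claim that $1-w_i+W_i\le H(w_i)$ for all $i$. This is clear for $i=\ell$. If it holds for $i$, then
$$W_{i-1}\le\frac{H(w_i)}{d_i}=\kappa(w_i)(1-w_i)\Big(1-\frac{w_{i-1}}{w_i}\Big)\le\kappa(w_i)\big(1-\sqrt{w_{i-1}}\big)^2,\tag{9}$$
where the last step is the AM–GM inequality. Since $\kappa(w_i)\le\kappa(w_{i-1})$, the claim holds for $i-1$. Hence (9) holds for all $1\le i\le\ell$.

We now branch on the first three entries of the profile.

- If $d_1=2$, then $w_1=0.5384$, and it suffices to show $W_1\le0.0768$. In this case $d_2=2$ is impossible, since $w_2<1$.
- If moreover $d_2=4$, then $w_2=0.71786\ldots>0.847^2$, and it suffices to show $W_2\le0.02506$.

These conditions hold trivially if the profile ends at the entry in question. All other cases follow from (9), as the table shows.

| Case | Lower bound on $w_i$ | Consequence of (9) |
|---|---|---|
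| $d_1=3$ | $w_1\ge0.63^2$ | $W_0\le H(0.63^2)/3<0.2601$ |
| $d_1\ge4$ | $w_1\ge0.518^2$ | $W_0\le H(0.518^2)/4<0.2681$ |
| $d_1=2,\ d_2=3$ | $w_2\ge0.89^2$ | $W_1\le H(0.89^2)/3<0.0736$ |
| $d_1=2,\ d_2=5$ | $w_2\ge0.82^2$ | $W_1\le H(0.82^2)/5<0.0728$ |
| $d_1=2,\ d_2\in\{6,7\}$ | $w_2\ge0.79^2$ | $W_1\le H(0.79^2)/6<0.0710$ |
| $d_1=2,\ d_2\ge8$ | $w_2\ge0.73^2$ | $W_1\le H(0.73^2)/8<0.0692$ |
| $d_1=2,\ d_2=4,\ d_3\le12$ | $w_3\ge0.88^2$ | $W_2\le\kappa(0.88^2)\cdot0.153^2<0.02501$ |
| $d_1=2,\ d_2=4,\ d_3\ge13$ | $w_3\ge0.847^2$ | $W_2\le H(0.847^2)/13<0.0238$ |

Thus $\gamma\le0.2692$, that is, $\rho\ge0.7308$. ∎
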